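# Parallel Dynamics of Hebbian Networks on Graphs of Large Degree and the Weak-Cue Threshold of Homogeneous Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel dynamics of Hebbian networks with $d$-dimensional neurons, including the Potts ($d=Q-1$) and $Q$-Ising ($d=1$) networks at any temperature, is solved at extensive loading $\alpha$ on every directed graph with in-degrees of order $c$ and out-degrees $O(c)$. The solution contains all feedback and holds for any fixed number of steps as $c\to\infty$. On regular graphs, the local fields obey the recursion of the extremely diluted model if and only if two explicit densities vanish. For identical neurons on homogeneous regular graphs, the limiting equations are then analyzed at all times. Recall from a weak, uniformly spread cue has the sharp threshold $\alpha=d/B$, where $B$ counts the intersections of two random walks on the graph. Above it, no update rule satisfying mild regularity conditions amplifies the cue by more than a constant factor. Below it, a suitably designed rule reaches an overlap that does not depend on the cue. On lattices whose connection range is large but small compared with the system, the threshold vanishes exactly in dimensions $n\le4$ without drift and $n\le3$ with drift.

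**Key words:** neural networks; parallel dynamics; feedback; basins of attraction; critical dimension.

## 1. INTRODUCTION

How recall in a Hebbian network depends on its wiring is an old question. For extreme asymmetric dilution, Derrida, Gardner and Zippelius [1] found that the first time step determines the whole evolution. Bollé, Vinck and Zagrebnov [2] obtained the corresponding equations for Potts and $Q$-Ising neurons. Their argument uses two properties of the graph: it has no feedback loops, and different neurons have no common ancestors. They asked what happens under milder dilution, for instance by Hamiltonian cycles, and pointed to the basins of attraction as a further problem. In their three-state Potts network, an arbitrarily weak cue is amplified when the loading is below $\alpha_0=1.074$.

Dynamical equations have been derived, mostly by nonrigorous methods, for a few other architectures: fully connected, layered and symmetrically diluted [3–6]. For structured graphs there are static theories involving sums over loops [7, 8], rigorous sufficient conditions for error correction [9], and simulations in which rewiring a lattice restores recall [10]. Rigorous state evolution is known for matrices with independent entries and a variance profile [11, 12]. It is also known for polynomial iterations of symmetric matrices of bounded norm whose traffic distribution is supported on cactus graphs [13]. These theorems do not cover Hebbian couplings on an arbitrary directed graph, which are dependent, nonsymmetric and in general of unbounded norm.

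Here we obtain three results. First, we solve the dynamics, for any fixed number of steps, on every graph with in-degrees of order $c\to\infty$ and out-degrees $O(c)$. Second, we characterize the regular graphs on which the local fields follow the recursion of ref. 2. Third, we find the loading up to which a homogeneous network of identical neurons can recall from weak cues, the update rule being arbitrary. This threshold is determined by the common ancestors alone, and it is zero on low-dimensional lattices. The bound above the threshold is uniform in time and holds with full feedback. As in ref. 2, the limit of a large network is taken before that of long times.

Some of the tools have antecedents. Cavity iterations with excluded sites appear in ref. 14, and polynomial approximation in ref. 15. Bounding all iterative schemes through a sufficient statistic is an idea used for Gaussian matrices in ref. 16. The test-vector argument of Section 4 is in the spirit of Mermin and Wagner [17], and the dimension four recalls Imry and Ma [18].

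Section 2 introduces the model and derives the evolution equations. Section 3 specializes them to regular graphs and decides when feedback is suppressed. Section 4 establishes the threshold. Section 5 discusses lattices and the limits of the results.

## 2. PARALLEL DYNAMICS ON A GENERAL ARCHITECTURE

### 2.1. The Model

An architecture on $\Lambda=\{1,\dots,N\}$ is a deterministic matrix $w$ such that, for all $i,j$,

$$
w_{ii}=0,\quad |w_{ij}|\le \frac Lc,\quad \sum_k|w_{ik}|\le L,\quad \sum_k|w_{kj}|\le L,\quad c\sum_k w_{ik}^2\ge \frac1L. \tag{1}
$$

The main example is $w_{ij}=c_{ij}/c$, where $c_{ij}=1$ if $i$ receives input from $j$ and $c_{ij}=0$ otherwise, in a graph with in-degrees in $[c/L,Lc]$ and out-degrees at most $Lc$.

The patterns $\xi_i^\mu\in\mathbb R^d$, $\mu=0,\dots,p$, are independent, identically distributed and bounded, with mean zero and covariance $I_d/d$. The pattern to be recalled is $\xi_i=\xi_i^0$. The local field is

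$$
h_i(t)=\sum_j w_{ij}\sum_{\mu=0}^p \xi_i^\mu\,\langle\xi_j^\mu,\sigma_j(t)\rangle. \tag{2}
$$

Limits are taken along any sequence with $L$ fixed, $c\to\infty$ and $p/c\to\alpha\in(0,\infty)$. No further relation between $N$ and $c$ is assumed.

The cue has strength $m_0\in[0,1]$. Independently at each site, $\sigma_i(0)$ equals $\xi_i$ with probability $m_0$ and is an independent copy of it otherwise. Let $\omega_i$ consist of $\sigma_i(0)$ and a private noise, identically distributed over the sites and independent of everything else. The neurons are updated by

$$
\sigma_i(t+1)=f_t\big(h_i(0),\dots,h_i(t);\omega_i\big)\in\mathbb R^d. \tag{3}
$$

We call the rule *admissible* if each $f_t$

- is bounded and measurable;
- is continuous at Lebesgue-almost every point, for each $\omega$;
- is not almost everywhere equal to a function that ignores $h(t)$.

Thus memory, time-dependent thresholds and nonmonotonic gains are allowed.

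The networks of ref. 2 correspond, after a rescaling, to

$$
\sigma_i(t+1)=\arg\max_{s\in\mathcal S}\{\langle s,h_i(t)\rangle-b|s|^2+T\eta_{i,t,s}\}, \tag{4}
$$

with $T\ge0$ and independent Gumbel variables $\eta$, which produce the Boltzmann transition probabilities. For the Potts network, $\mathcal S$ is the set of vertices of a regular simplex in the unit sphere of $\mathbb R^{Q-1}$, and the patterns are uniform on $\mathcal S$. For the $Q$-Ising network, $\mathcal S$ consists of $Q$ real numbers. These rules are admissible.

### 2.2. Evolution Equations at Arbitrary Temperature

Fix a horizon $\tau$. We regard $\sigma_i,h_i,\dots$ as vectors indexed by $t=0,\dots,\tau$, and matrices act on this index. To each site we attach an effective neuron, with $\hat\sigma_i(0)=\sigma_i(0)$ and

$$
\hat h_i=\xi_iM_i+R_i\hat\sigma_i+\phi_i,\qquad \hat\sigma_i(t+1)=f_t(\hat h_i(0),\dots,\hat h_i(t);\omega_i). \tag{5}
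$$

The noise $\phi_i$ is a centered Gaussian vector with covariance $D_i\otimes I_d$, independent of $(\xi_i,\omega_i)$. Put

$$
m_i(t)=E\langle\xi_i,\hat\sigma_i(t)\rangle,\qquad C_i(t,s)=E\langle\hat\sigma_i(t),\hat\sigma_i(s)\rangle .
$$

The response $G_i$ is the strictly lower triangular matrix for which $(G_i\phi_i)(t)$ is the orthogonal projection of $\hat\sigma_i(t)$ on the span of $\phi_i(0),\dots,\phi_i(t-1)$, in the inner product $E\langle\cdot,\cdot\rangle$. Including later $\phi_i(s)$ does not change this projection, because their innovations are independent of $\hat\sigma_i(t)$. The equations are closed by

$$
K_{ij}=w_{ij}\mathbb 1+\sum_k w_{ik}G_kK_{kj}, \tag{6}
$$

$$
M_i=\sum_jw_{ij}m_j,\qquad R_i=\frac pd K_{ii},\qquad D_i=\frac p{d^2}\sum_jK_{ij}C_jK_{ij}^{\mathsf T}. \tag{7}
$$

This is an explicit recursion: the effective states up to time $t$ determine (6) and (7) up to time $t$, and hence the states at time $t+1$. The matrix $R_i$ accounts for the feedback loops through $i$, and $D_i$ for the common ancestors of its inputs.

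**Theorem 1.** *Assume (1), let the rule be admissible and fix $\tau$. For functions $\Phi_i$ with a common bound and a common Lipschitz constant,*

$$
\frac1N\sum_i\Big[\Phi_i(\xi_i,\sigma_i,h_i)-E\,\Phi_i(\xi_i,\hat\sigma_i,\hat h_i)\Big]\to0\quad\text{in probability.}
$$

The proof occupies the rest of this section. We construct an approximate trajectory from cavity variables and then show that the network follows it. All estimates are uniform in the site and pattern labels.

**Lemma 1.** *The quantities $M_i,R_i,C_i,G_i,D_i,D_i^{-1}$ are bounded, $|K_{ij}|=O(1/p)$ and $\sum_j|K_{ij}|=O(1)$. Given $(\xi_i,\omega_i)$, the density of $\hat h_i$ lies between constant multiples of two fixed Gaussian densities.*

*Proof.* The statement on the density follows from the others, since $\phi_i\mapsto\hat h_i$ shifts each coordinate by a bounded function of the earlier ones.

Suppose the lemma holds up to time $t-1$. Then $G_j$ is bounded up to time $t$. Iterating (6), which terminates, gives the upper bounds up to time $t$.

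By the lower bound on the density, $C_j$ dominates a multiple of the Gram matrix of $\sigma(0),f_0,\dots,f_{t-1}$ under a fixed Gaussian law for the fields. This matrix is nonsingular by the third admissibility condition. Finally,

$$
\sum_j|K_{ij}^{\mathsf T}x|^2\ge\Big(\sum_jw_{ij}^2\Big)|A_i^{\mathsf T}x|^2,\qquad A_i=\frac{\sum_jw_{ij}K_{ij}}{\sum_jw_{ij}^2}.
$$

The matrix $A_i$ is bounded and triangular with unit diagonal, so its inverse is bounded. By (1) and (7), so is $D_i^{-1}$. ∎

Solving (5) gives $\hat\sigma_i=F_i(\phi_i;\xi_i,\omega_i)$. The map $\phi_i\mapsto\hat h_i$ preserves Lebesgue measure, so almost surely every $f_t$ is evaluated at a point of continuity. Write $\phi_i=D_i^{1/2}z$ with $z$ standard Gaussian. Then $\hat\sigma_i$ depends continuously in $L^2$ on $(M_i,R_i,D_i)$, and by Lemma 1 these parameters stay in a compact set on which $D_i$ is invertible.

### 2.3. Cavity Variables

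Let $\Pi_\nu F_i$, $\nu\ge1$, be the $L^2$ projection of $F_i$ on the polynomials of degree at most $\nu$ in $\phi_i$, at fixed $(\xi_i,\omega_i)$. Its component at time $t$ involves only $\phi_i(0),\dots,\phi_i(t-1)$, and its coefficients are bounded for fixed $\nu$. By the compactness just noted, $\|F_i-\Pi_\nu F_i\|_2\le\varepsilon_\nu$ uniformly, with $\varepsilon_\nu\to0$.

Let $\zeta_i$ be a new bounded centered vector, independent of everything else, whose Gram matrix in time equals that of $F_i-\Pi_\nu F_i$. Set $P_i=\Pi_\nu F_i+\zeta_i$, and call $(\xi_i,\omega_i,\zeta_i)$ the private variables of site $i$. Then $P_i(\phi_i)$ has exactly the overlap $m_i$ and the correlation $C_i$. Moreover, Gaussian integration by parts gives

$$
E\,\mathcal G_i(\phi_i)=G_i,\qquad\text{where}\quad \mathcal G_i(\phi)(t,s)=d^{-1}\operatorname{div}_{\phi(s)}P_i(\phi)(t). \tag{8}
$$

We keep $\nu$ fixed until Section 2.5, and pattern labels now range over $1,\dots,p$.

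For a set $A$ of excluded sites and patterns, and $i\notin A$, define recursively in time

$$
S_i^A=P_i(Y_i^A),\qquad Y_i^A=\sum_{\mu\notin A}\xi_i^\mu r^A_{i\mu},\qquad r_{i\mu}^A=\sum_{j\notin A\cup\{i\}}K_{ij}\big\langle\xi_j^\mu,S_j^{A\cup\{i,\mu\}}\big\rangle. \tag{9}
$$

We omit $A$ when it is empty, and only sets of bounded size occur. A quantity with superscript $A$ involves no variable of a site or pattern in $A$. Furthermore, $r_{i\mu}^A$ involves no variable of site $i$, and it contains pattern $\mu$ only where displayed.

Hence both sums in (9) have the form $\sum_a\xi_aX_a$, with the family $(\xi_a)$ independent of the family $(X_a)$. For such sums Khintchine's inequality gives

$$
\Big\|\sum_a\xi_aX_a\Big\|_q\le \mathrm{const}_q\Big(\sum_a\|X_a\|_q^2\Big)^{1/2},\qquad 2\le q<\infty. \tag{10}
$$

For random quantities, $O(\cdot)$ refers to every such norm.

**Lemma 2.**

*(a) $Y_i^A$ and $S_i^A$ are $O(1)$, and $r_{i\mu}^A=O(p^{-1/2})$.*

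*(b) Adding one element to $A$ changes $Y_i^A$ and $S_i^A$ by $O(p^{-1/2})$, and $r^A_{i\mu}$ by $O(1/p)$, provided they remain defined.*

*(c) Resampling one variable $\xi_k^\lambda$ changes $S_k^A$ by $O(p^{-1/2})$. For $i\ne k$ it changes $r_{i\lambda}^A$, $Y_i^A$ and $S_i^A$ by $O(1/p)$.*

*Proof.* We use induction on time. Bounds pass from $Y$ to $S$ at the next time by Hölder's inequality.

Part (a) follows from (10) and $\sum_j|K_{ij}|^2=O(1/p)$.

In (b), the sum $r_{i\mu}^A$ loses at most one term, of size $O(1/p)$. By (10) the remaining terms change by $O(p^{-1/2}p^{-1/2})$ in total. The sum $Y_i^A$ loses at most one term, of size $O(p^{-1/2})$, and the rest changes by $O(p^{1/2}p^{-1})$.

In (c), only one term of $Y_k^A$ changes. For $i\neq k$, only one term of $r^A_{i\lambda}$ changes. In $r^A_{i\mu}$ with $\mu\ne\lambda$, the term $j=k$ changes by $O(p^{-1}p^{-1/2})$ and the others by $O(p^{-1/2}p^{-1})$ in total. One more use of (10) gives the claim. ∎

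We need a second inequality. Let $Z_a$ be polynomials of degree at most $k$ in independent blocks of variables, labeled by $a$, and let $E_a$ denote integration over block $a$. Then

$$
\Big\|\sum_a(Z_a-E_aZ_a)\Big\|_2^2\le k\sum_a\|Z_a\|_2^2. \tag{11}
$$

Indeed, the Hoeffding decomposition of $Z_a-E_aZ_a$ involves only sets of at most $k$ blocks that contain $a$. Each set therefore occurs for at most $k$ values of $a$, and the Cauchy–Schwarz inequality applies. Everything in (9) has bounded degree. We write $E_\mu$ for integration over pattern $\mu$ and $E_{j\mu}$ for integration over $\xi_j^\mu$.

By Lemma 2 and (10),

$$
r_{i\mu}^A=\bar r_{i\mu}+O(1/p),\qquad \bar r_{i\mu}=\sum_jK_{ij}\langle\xi_j^\mu,S_j^{\{\mu\}}\rangle. \tag{12}
$$

**Lemma 3.** *For $i\ne k$, the pair $(Y_i,Y_k)$ behaves asymptotically, in law and in all moments, as an independent pair $(\phi_i,\phi_k)$ independent of the private variables at $i$ and $k$. Consequently,*

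$$
\sum_ja_j\big[\Psi_j(Y_j)-E\Psi_j(\phi_j)\big]\to0\quad\text{in every }L^q,\ q<\infty, \tag{13}
$$

*whenever the $a_j$ are deterministic with $|a_j|=O(1/p)$ and $\sum_j|a_j|=O(1)$, and the $\Psi_j$ are polynomials of bounded degree whose coefficients are bounded functions of the private variables at $j$.*

*Proof.* The first statement implies (13) in $L^2$ by a variance computation, and then in $L^q$ by Lemma 2(a).

Suppose it holds up to time $t-1$. Then (13) applies to the matrices $\tilde C_j=(\langle S_j(u),S_j(v)\rangle)_{u,v\le t}$. Using (11) with the patterns as blocks, then Lemma 2(b), then (13), we obtain in $L^2$

$$
\sum_\mu\bar r_{i\mu}\bar r_{i\mu}^{\mathsf T}
=\sum_\mu E_\mu\bar r_{i\mu}\bar r_{i\mu}^{\mathsf T}+o(1)
=\frac pd\sum_jK_{ij}\tilde C_jK_{ij}^{\mathsf T}+o(1)=dD_i+o(1).
$$

By Lemma 2(b) we may replace $(Y_i,Y_k)$ by $(Y_i^{\{k\}},Y_k^{\{i\}})$, which is independent of the private variables at $i$ and $k$. Given the variables at all other sites, these two vectors are independent sums of independent terms. By (12) their conditional covariances are $D_i\otimes I_d+o(1)$ and $D_k\otimes I_d+o(1)$. The third absolute moments of their terms sum to $O(p^{-1/2})$. Lyapunov's central limit theorem and Lemma 2(a) give the statement up to time $t$. ∎

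### 2.4. The Feedback Term

Let $(\mathcal Jx)_i=\sum_jw_{ij}\sum_{\mu\ge1}\xi_i^\mu\langle\xi_j^\mu,x_j\rangle$ be the crosstalk part of (2).

**Lemma 4.** *$(\mathcal JS)_i=Y_i+R_iS_i+o(1)$ in $L^2$.*

*Proof.* We have $(\mathcal JS)_i-Y_i=\sum_\mu\xi_i^\mu(\tilde r_{i\mu}-r_{i\mu})$, where $\tilde r_{i\mu}=\sum_jw_{ij}\langle\xi_j^\mu,S_j\rangle$.

Put $Y_{j\setminus\mu}=Y_j-\xi_j^\mu r_{j\mu}$. Neither this vector nor $r_{j\mu}$ contains $\xi_j^\mu$. Taylor's formula therefore gives

$$
E_{j\mu}\langle\xi_j^\mu,S_j\rangle=\mathcal G_j(Y_{j\setminus\mu})\,r_{j\mu}+\mathcal Q_j(Y_{j\setminus\mu})[r_{j\mu},r_{j\mu}]+O(p^{-3/2}), \tag{14}
$$

where $\mathcal Q_j$ is a bilinear map with polynomial coefficients.

We first show that

$$
\|\tilde r_{i\mu}-r_{i\mu}\|_2=o(p^{-1/2}). \tag{15}
$$

The variable $\langle\xi_j^\mu,S_j-S_j^{\{\mu\}}\rangle$ is $O(p^{-1/2})$, and its $E_{j\mu}$-mean is (14). By (11), with the $\xi_j^\mu$, $j\in\Lambda$, as blocks, replacing it by this mean changes $\tilde r_{i\mu}$ by $O(1/p)$ in $L^2$. With (12) and Lemma 2 we find, up to an error of the same size,

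$$
\tilde r_{i\mu}\simeq\sum_k\tilde K_{ik}\langle\xi_k^\mu,S_k^{\{\mu\}}\rangle,\qquad
\tilde K_{ik}=w_{ik}\mathbb 1+\sum_jw_{ij}\,\mathcal G_j(Y_j^{\{\mu\}})K_{jk}.
$$

By (6),

$$
\tilde K_{ik}-K_{ik}=\sum_jw_{ij}\big[\mathcal G_j(Y_j^{\{\mu\}})-G_j\big]K_{jk}.
$$

These differences do not contain pattern $\mu$, and their $L^4$ norms have a bounded sum over $k$. Each norm is $o(1/p)$, by (8), Lemma 2(b) and (13) with the entries of $pw_{ij}K_{jk}$ as weights. Now (10) and (12) prove (15).

By (15) and (11), with the patterns as blocks,

$$
(\mathcal JS)_i-Y_i=\sum_\mu E_\mu[\xi_i^\mu\tilde r_{i\mu}]+o(1),
$$

where we used $E_\mu[\xi_i^\mu r_{i\mu}]=0$.

Fix $j\ne i$ and let $X$ be the sum of the first two terms on the right of (14). Let $X'$ be its value when $\xi_i^\mu$ is replaced by an independent copy $\xi'$. By Lemma 2(c), this replacement changes $Y_{j\setminus\mu}$ by $O(1/p)$. It changes $r_{j\mu}$ by exactly $K_{ji}\langle\xi'-\xi_i^\mu,S_i^{\{j,\mu\}}\rangle$. Hence

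$$
X-X'=\mathcal G_j(Y_j^{\{\mu\}})K_{ji}\langle\xi_i^\mu-\xi',S_i^{\{\mu\}}\rangle+O(p^{-3/2}).
$$

Multiply by $\xi_i^\mu$ and integrate over pattern $\mu$ and $\xi'$. The term $X'$ drops out, and Lemma 2(b) gives

$$
E_\mu\big[\xi_i^\mu\langle\xi_j^\mu,S_j\rangle\big]=d^{-1}\mathcal G_j(Y_j)K_{ji}S_i+O(p^{-3/2}).
$$

Sum over $\mu$, and over $j$ with weights $w_{ij}$. By (13) the result is $(p/d)\sum_jw_{ij}G_jK_{ji}S_i+o(1)$. This equals $R_iS_i+o(1)$ by (6) and (7), since $w_{ii}=0$. ∎

### 2.5. Return to the Network

The operator norm of $\mathcal J$ need not be bounded when $c$ grows slowly. The following weaker estimate suffices.

**Lemma 5.** *There is a random variable $Z$ with bounded expectation such that, for all $x$,*

$$
\frac1N\sum_i|(\mathcal Jx)_i|\le Z\Big(\frac1N\sum_j|x_j|^2\Big)^{1/2}.
$$

*Proof.* We treat the $d^2$ coordinate blocks separately, using standard tools from ref. 19. Each block has entries $w_{ij}\langle a_i,b_j\rangle$, where $a_i,b_j\in\mathbb R^p$ have independent bounded centered coordinates.

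Since the diagonal vanishes, the matrix is four times the average of its restrictions to $I\times I^c$ over $I\subset\Lambda$. We may thus take the families $a$ and $b$ independent. By symmetrization and contraction we may also take them standard Gaussian, at the cost of a constant factor.

The squared norm from $\ell^2$ to $\ell^1$ is then

$$
\max_{u\in\{\pm1\}^N}\sum_j\langle b_j,v_j(u)\rangle^2,\qquad v_j(u)=\sum_iw_{ij}u_ia_i .
$$

Let $v_j^*=\max_u|v_j(u)|$. Chevet's inequality gives

$$
Ev_j^*\le\sum_i|w_{ij}|+\Big(p\sum_iw_{ij}^2\Big)^{1/2}=O(1).
$$

Also, $v_j^*$ is an $O(p^{-1/2})$-Lipschitz function of $a$. By Gaussian concentration there is a constant $\kappa$ with $E[(v_j^*)^2;v_j^*>\kappa]\le e^{-p}$.

The indices with $v_j^*>\kappa$ therefore contribute at most $Npe^{-p}$ in expectation. Given $a$ and $u$, the sum over the other indices is stochastically dominated by $\kappa^2\chi^2_N$. The maximum of $2^N$ such variables has expectation $O(N)$. ∎

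*Proof of Theorem 1.* The vector $Y_i$ is independent of the private variables at $i$. By Lemma 3 we can therefore construct $\phi_i$ from $Y_i$ and fresh randomness so that $\|Y_i-\phi_i\|_4\to0$. Then $\limsup\|S_i-\hat\sigma_i\|_2\le2\varepsilon_\nu$.

By Lemma 4 and (13), the field (2) produced by the configuration $S$ is $\xi_iM_i+R_iS_i+Y_i+o(1)$. By Lemma 3, the site average of $\Phi_i(\xi_i,S_i,\xi_iM_i+R_iS_i+Y_i)$ has vanishing variance.

Let $\nu\to\infty$ so slowly that these statements persist. Then $S_i=\hat\sigma_i+o(1)$, and the field produced by $S$ is $\hat h_i+o(1)$, both in $L^2$. It remains to show that the site averages of $|\sigma_i-\hat\sigma_i|^2$ and $|h_i-\hat h_i|$ vanish in probability.

The states agree at time zero. Lemma 5 and the column bound in (1) give

$$
\frac1N\sum_i|h_i(t)-\hat h_i(t)|\le(Z+\mathrm{const})\Big(\frac1N\sum_j|\sigma_j(t)-S_j(t)|^2\Big)^{1/2}+o(1).
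$$

Thus closeness of the states up to time $t$ implies closeness of the fields up to time $t$.

By the upper bound on the density in Lemma 1 and the almost everywhere continuity of $f_t$, the oscillation of $f_t(\cdot\,;\omega_i)$ on a ball of radius $\epsilon$ around $\hat h_i$ tends to zero in $L^2$ as $\epsilon\to0$, uniformly in $i$. Since $f_t$ is bounded, the states are close at time $t+1$. ∎

## 3. REGULAR ARCHITECTURES AND THE SUPPRESSION OF FEEDBACK

### 3.1. Homogeneous Architectures

From now on $w_{ij}=c_{ij}/c$, and all in-degrees and out-degrees equal $c$. We call a sequence of such graphs *homogeneous* if there are numbers $\gamma_k,\Gamma_{kl}$, $k,l\ge1$, with

$$
\frac1N\sum_i\big|c(w^k)_{ii}-\gamma_k\big|\to0,\qquad
\frac1N\sum_i\Big|c\sum_j(w^k)_{ij}(w^l)_{ij}-\Gamma_{kl}\Big|\to0. \tag{16}
$$

These numbers lie in $[0,1]$, and $\Gamma_{11}=1$. Every sequence of vertex-transitive graphs has a homogeneous subsequence.

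In this case the parameters of (5) converge, in site average, to those of a single effective neuron:

$$
h=\xi m+R\sigma+\phi,\qquad
R=\frac\alpha d\sum_{k\ge2}\gamma_kG^{k-1},\qquad
D=\frac\alpha{d^2}\sum_{k,l\ge1}\Gamma_{kl}\,G^{k-1}C\,(G^{\mathsf T})^{l-1}. \tag{17}
$$

To prove this, use induction on time. Expand $R_i$ in closed walks from $i$, and $D_i$ in pairs of walks from $i$ with a common endpoint. Replace the matrices $G_j,C_j$ by $G,C$ one at a time. Suppose $j$ is reached after $k$ steps. The return to $i$, or the other walk of the pair, has total weight at most $1/c$. The error is thus at most a constant times

$$
\sum_j(w^k)_{ij}\big(|G_j-G|+|C_j-C|\big).
$$

Its site average vanishes because $w$ is doubly stochastic. The same applies to $M_i$. The continuity noted after Lemma 1 then carries the induction to the next time.

By Theorem 1, the overlap $N^{-1}\sum_i\langle\xi_i,\sigma_i(t)\rangle$ and the activity $N^{-1}\sum_i|\sigma_i(t)|^2$ converge in probability to $m(t)$ and $a(t)=C(t,t)$.

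The architectures of refs. 3–6 are special cases. The complete graph has $\Gamma_{kl}=1$ and $\gamma_k=1$ for $k\ge2$. A long ring of fully connected layers has $\Gamma_{kl}=\delta_{kl}$ and $\gamma_k=0$. For an undirected locally treelike graph, only $\Gamma_{11}=\gamma_2=1$ survive.

### 3.2. Exactness of the One-Step Dynamics

Define

$$
\rho=\frac cN\operatorname{tr}w^2,\qquad \delta=\frac cN\sum_{i,j}(w^2)_{ij}^2 .
$$

Here $\rho$ is the fraction of connections that are reciprocated, and $\delta$ is the normalized number of pairs of two-step paths with the same endpoints. The recursion of ref. 2 is the statement that the empirical law of $(\xi_i,h_i(t))$ converges to that of

$$
\Big(\xi,\ \xi\,m(t)+d^{-1}\sqrt{\alpha a(t)}\;z\Big), \tag{18}
$$

where $z$ is an independent standard Gaussian vector, and $m(t+1),a(t+1)$ are computed from this field.

**Theorem 2.** *Consider the Potts or $Q$-Ising rule (4), with any $T\ge0$, $\alpha>0$ and $m_0$, on regular graphs with $c\to\infty$. The following are equivalent:*

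*(a) $\rho\to0$ and $\delta\to0$;*

*(b) (18) holds at every time;*

*(c) (18) holds at time $t=1$.*

*Proof.* Assume (a). Since $\|w\|\le1$, we have $(c/N)\|w^k\|_{\rm HS}^2\le\delta$ for $k\ge2$, while $(c/N)\|w\|_{\rm HS}^2=1$. By the Cauchy–Schwarz inequality, $(c/N)\operatorname{tr}w^k\le\sqrt\delta$ for $k\ge3$, and $(c/N)\operatorname{tr}w^k(w^{\mathsf T})^l\le\sqrt\delta$ for $(k,l)\ne(1,1)$. All entries are nonnegative, so (16) holds with only $\Gamma_{11}$ different from zero. Then (17) gives (b), which contains (c).

Assume (c). In the first step all effective neurons have the same law. The mean response of (4) is the gradient of a convex, nonaffine function of the field. Hence $G_{10}:=G(1,0)$ has a positive limit, and $m(1)\ge0$. Also $C(1,0)=m_0m(1)\ge0$.

Put $\rho_i=c(w^2)_{ii}$ and $\delta_i=c\sum_j(w^2)_{ij}^2$. Since $K_{ij}(1,0)=G_{10}(w^2)_{ij}$, dropping nonnegative cross terms in (5) and (7) gives

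$$
E|\hat h_i(1)|^2\ge m(1)^2+\frac\alpha d\,a(1)+\Big(\frac{\alpha}{d}G_{10}\rho_i\Big)^2+\frac\alpha d\,G_{10}^2\delta_i-o(1).
$$

By (c) and Theorem 1, the site-averaged law of $\hat h_i(1)$ converges to that of the field in (18). Second moments converge too, by Lemma 1. Their limit is the sum of the first two terms above, and (a) follows. ∎

This settles the question of ref. 2 for every union of $c\to\infty$ edge-disjoint Hamiltonian cycles. For example, let $N$ be prime and let $i$ receive input from $i+\Sigma$, where $\Sigma\subset\mathbb Z_N\setminus\{0\}$. Then

$$
\rho=\frac{|\Sigma\cap(-\Sigma)|}c,\qquad \delta=\frac{\#\{s\in\Sigma^4:s_1+s_2=s_3+s_4\}}{c^3}.
$$

For $\Sigma=\{1,4,\dots,c^2\}$ and $N>2c^2$, the divisor bound gives $\delta\to0$, and the recursion is exact. For $\Sigma=\{1,\dots,c\}$ and $N/c\to\infty$ we have $\delta\to2/3$. The recursion then fails, although the graph has no directed loop of bounded length.

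## 4. RECALL FROM WEAK CUES

### 4.1. The Threshold

For a homogeneous architecture define

$$
B=\sum_{k,l\ge1}\Gamma_{kl}\in[1,\infty]. \tag{19}
$$

Let two independent random walks leave one neuron and follow the connections backward. Then $B$ is $c$ times their expected number of intersections, the limit $c\to\infty$ being taken term by term. Thus $B=1$ for extreme dilution, symmetric or not, and $B=\infty$ for the complete graph.

We measure recall by the normalized overlap $m(t)/\sqrt{a(t)}\in[-1,1]$.

**Theorem 3.** *Consider the limiting dynamics (17) on a homogeneous architecture.*

*(i) If $\alpha B>d$, there is a constant $\kappa$, depending only on $\alpha$, $\Gamma$ and the law of the patterns, such that*

$$
|m(t)|\le\kappa\,m_0\sqrt{a(t)}
$$

*for every admissible rule, every $m_0$ and all $t$.*

*(ii) If $\alpha B<d$, then for every $m_0>0$ and $\epsilon>0$ there are an admissible rule with finitely many output values and a time $t$ such that*

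$$
\frac{m(t)}{\sqrt{a(t)}}\ge\sqrt{1-\frac{\alpha B}d}-\epsilon .
$$

The loop numbers $\gamma_k$ do not enter. The reason for (i) is that a response which amplifies the cue also amplifies the slowly varying overlaps with all other patterns. The noise so produced must be accommodated by the finite variance of the neuron's state.

### 4.2. Above the Threshold

We prove (i) in three steps. Put $\lambda=\sqrt{\alpha/d}$.

*A test vector.* Let $\mathcal H$ be the Hilbert space spanned by vectors $e_k$ with $\langle e_k,e_l\rangle=\Gamma_{kl}$. For finite sums,

$$
\Big\|\sum_kx_ke_k\Big\|^2=\lim\frac cN\Big\|\sum_kx_kw^k\Big\|_{\rm HS}^2 .
$$

Hence $Ve_k=e_{k+1}$ defines a contraction. We claim that some $v\in\mathcal H$ satisfies

$$
\Delta:=\lambda\langle e_1,v\rangle-\|(1-V^*)v\|>0. \tag{20}
$$

Otherwise $(1-V^*)v\mapsto\lambda\langle e_1,v\rangle$ is a well-defined linear functional of norm at most one. Thus $(1-V)u=\lambda e_1$ for some $u$ with $\|u\|\le1$, and

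$$
\lambda\sum_{k\le n}e_k=u-V^nu .
$$

By the mean ergodic theorem, the Cesàro means of the right side converge to an orthogonal projection of $u$. Since $\Gamma_{kl}\ge0$, the squared norms of the Cesàro means of the left side increase to $\lambda^2B$. This gives $\alpha B\le d$, a contradiction.

*A bound on the response.* Fix $t$. For $x\in\mathbb R^{t+1}$ put

$$
|x|_\sigma^2=E\Big|\sum_ux_u\sigma(u)\Big|^2=x^{\mathsf T}Cx,\qquad
|x|_\phi^2=E\Big|\sum_ux_u\phi(u)\Big|^2=d\,x^{\mathsf T}Dx .
$$

Because $G\phi$ is an orthogonal projection of $\sigma$,

$$
|G^{\mathsf T}x|_\phi\le|x|_\sigma. \tag{21}
$$

In $\mathcal H\otimes(\mathbb R^{t+1},|\cdot|_\sigma)$ define

$$
\Psi(y)=\lambda\sum_{k\ge1}e_k\otimes(G^{\mathsf T})^{k-1}y .
$$

The sum is finite, and (17) says that $\|\Psi(y)\|=|y|_\phi$. From $\Psi(x)=\lambda e_1\otimes x+V\Psi(G^{\mathsf T}x)$ we get

$$
\lambda e_1\otimes x=\Psi(x-G^{\mathsf T}x)+(1-V)\Psi(G^{\mathsf T}x).
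$$

Pair the first tensor factor with $v$, take norms and use (21):

$$
\lambda\langle e_1,v\rangle|x|_\sigma\le\|v\|\,|x-G^{\mathsf T}x|_\phi+\|(1-V^*)v\|\,|x|_\sigma .
$$

With (20) this yields

$$
|x|_\sigma\le\kappa_1|x-G^{\mathsf T}x|_\phi,\qquad \kappa_1=\|v\|/\Delta. \tag{22}
$$

The constant depends neither on $t$ nor on the rule.

*The accumulated signal.* Let $s_t=m^{\mathsf T}D^{-1}m$, computed on the times $0,\dots,t$, and let $s_{-1}=0$. Write $s=s_{t-1}$ and suppose $s\le1$. With $\pi=D^{-1}m$ computed on the times $u<t$, put

$$
W=\sum_{u<t}\pi_u\phi(u)\sim\mathcal N(0,sI_d),\qquad X=s\xi+W .
$$

By (17), the states $\sigma(0),\dots,\sigma(t)$ are functions of $\omega$ and of the vectors $\xi m(u)+\phi(u)$, $u<t$. Let $\bar\xi$ be the conditional mean of $\xi$ given these data. By Bayes' formula it is the mean of the probability measure proportional to

$$
e^{\langle\xi,X\rangle-s|\xi|^2/2}\,\big[m_0\,\delta_{\sigma(0)}+(1-m_0)\,\mathrm{Law}(\xi)\big](d\xi).
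$$

For $|X|\le1$ this mean is a smooth function of $(m_0,s,X)$ with bounded derivatives. At $m_0=s=0$ it equals $X/d+O(|X|^2)$. For $|X|>1$ it is bounded. Therefore $|\bar\xi-X/d|\le\mathrm{const}\,(m_0+s+|X|^2)$, and

$$
\|\bar\xi-W/d\|_2\le\kappa_2(m_0+s), \tag{23}
$$

where $\kappa_2$ depends only on the law of the patterns.

For $u\le t$ we have $m(u)=E\langle\sigma(u),\bar\xi\rangle$. By the definition of $G$ we also have $E\langle\sigma(u),W\rangle=d\,(Gm)(u)$. Every $y\in\mathbb R^{t+1}$ can be written as $x-G^{\mathsf T}x$, since $G$ is nilpotent. By (22) and (23),

$$
m\cdot y=(m-Gm)\cdot x=E\Big\langle\sum_ux_u\sigma(u),\ \bar\xi-\frac Wd\Big\rangle\le\kappa_1\kappa_2(m_0+s)\,|y|_\phi .
$$

Maximizing over $y$ gives, with $\kappa_3=\max(1,\sqrt d\,\kappa_1\kappa_2)$,

$$
\sqrt{s_t}\le\kappa_3\,(m_0+s_{t-1})\qquad\text{whenever }s_{t-1}\le1. \tag{24}
$$

If $m_0\le1/(4\kappa_3^2)$, induction in (24) gives $s_t\le4\kappa_3^2m_0^2\le m_0$ for all $t$. Then (23) yields

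$$
\frac{|m(t)|}{\sqrt{a(t)}}\le\|\bar\xi\|_2\le2(\kappa_2+\kappa_3)m_0 .
$$

For larger $m_0$, the claim follows from $|m(t)|\le\sqrt{a(t)}$ on taking $\kappa\ge4\kappa_3^2$. ∎

### 4.3. Below the Threshold

To prove (ii), let each neuron subtract its own echo:

$$
\sigma(t+1)=g\big(h(t)-(R\sigma)(t)\big).
$$

Here $g$ rounds to a finite grid in $\mathbb R^d$, and $R$ is computed step by step from (17). This rule is admissible. In the effective process it reads $\sigma(t+1)=g(\xi m(t)+\phi(t))$, so only the entries $G(t+1,t)$ can be nonzero.

Let the grid become wide and fine. By dominated convergence and induction, $m$, $C$ and $G$ converge at each fixed time to their values for $g(h)=h$. For that choice $m(t)=m_0$ and $G(t+1,t)=1$, and (17) becomes

$$
C(t,s)=m_0^2+(1-m_0^2)\delta_{t0}\delta_{s0}+\frac\alpha d\sum_{k\le t,\ l\le s}\Gamma_{kl}\,C(t-k,s-l).
$$

This is a renewal equation on $\mathbb Z_+^2$ whose kernel has mass $\alpha B/d<1$. The sum $\mathcal U$ of the convolution powers of the kernel has total mass $(1-\alpha B/d)^{-1}$. Therefore

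$$
a(t)=m_0^2\sum_{k,l\le t}\mathcal U_{kl}+(1-m_0^2)\,\mathcal U_{tt}\longrightarrow\frac{m_0^2}{1-\alpha B/d}.
$$

Choosing first $t$ and then the grid proves (ii). ∎

### 4.4. The Potts Network

When there are no feedback loops, the unmodified Potts network comes within a constant factor of this threshold. Let $\alpha_0=(E\max_{s\in\mathcal S}\langle s,z\rangle)^2$. This equals $2/\pi$ for $Q=2$. For $Q=3$ it equals $27/(8\pi)=1.074\ldots$, the value in ref. 2.

**Theorem 4.** *Consider the zero-temperature Potts network on a homogeneous architecture with all $\gamma_k=0$. If $\alpha<\alpha_0/B$, there is $m_*>0$ such that $\limsup_{t\to\infty}m(t)\ge m_*$ for every $m_0>0$.*

*Proof.* Let $g(h)$ be the vertex nearest to $h$, and put

$$
H(x)=E\langle\xi,g(x\xi+z)\rangle,\qquad \chi(x)=d^{-1}E\langle z,g(x\xi+z)\rangle,\qquad \beta(x)=\frac{x\chi(x)}{H(x)}.
$$

The function $H$ is strictly increasing, with $H(0)=0$ and $H'(0)=\chi(0)=\sqrt{\alpha_0}/d$.

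We claim that $0\le\beta(x)\le1$ for small $x>0$. For $Q=2$ this holds because $\chi=H'$ and $H$ is concave on $[0,\infty)$. For $Q\ge3$ it follows from $0\le\chi(x)\le\chi(0)$ and $H''(0)>0$. To see the latter, let $\Phi$ be the normal distribution function and $y$ a standard normal variable. Then $H(x)$ is an increasing affine function of $E\,\Phi(y+x\sqrt{Q/d})^{Q-1}$, and

$$
E[(y^2-1)\Phi(y)^{Q-1}]=(Q-1)E[y\,\Phi'(y)\Phi(y)^{Q-2}]>0 .
$$

Fix $\vartheta\in(\alpha B/\alpha_0,1)$. Choose $x_*>0$ so small that $H(x_*)^2<1-\vartheta$ and, on $(0,x_*]$,

$$
0\le\beta(x)\le1,\qquad \frac{\alpha B}{d^2}\frac{x^2}{H(x)^2}\le\vartheta .
$$

Put $x_t=m(t)/\sqrt{D(t,t)}$. Since $R=0$, we have $m(t+1)=H(x_t)>0$. The only nonzero responses are $G(t+1,t)=\beta(x_t)m(t+1)/m(t)$. By symmetry, $E[\sigma(t)\mid\xi]=m(t)\xi$. The Hermite expansion at fixed $\xi$ then gives

$$
|C(t+1,s+1)-m(t+1)m(s+1)|\le\frac{|D(t,s)|}{\sqrt{D(t,t)D(s,s)}} .
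$$

Set $\bar C(t,s)=|C(t,s)|/(m(t)m(s))$ and $\beta_{t,k}=\prod_{u=t+1-k}^{t-1}\beta(x_u)$. With (17) we obtain

$$
\bar C(t+1,s+1)\le1+\frac\alpha{d^2}\frac{x_tx_s}{H(x_t)H(x_s)}\sum_{k\le t+1,\ l\le s+1}\Gamma_{kl}\,\beta_{t,k}\beta_{s,l}\,\bar C(t+1-k,s+1-l). \tag{25}
$$

Suppose that $x_t\le x_*$ for all $t\ge t_0$. Then $x_t/H(x_t)$ and $\beta_{t,k}$ are bounded. Since $\bar C(t,0)=1$ for $t\ge1$, induction on $s$ in (25) shows that $\sup_t\bar C(t,s)<\infty$ for each $s$.

The terms of (25) in which an argument of $\bar C$ precedes $t_0$ therefore have a bounded sum. This sum vanishes as $\min(t,s)\to\infty$, because $B<\infty$. For $t,s\ge t_0$, the other terms have total coefficient at most $\vartheta$. It follows that $\bar C$ is bounded, and that its upper limit as $\min(t,s)\to\infty$ is at most $1/(1-\vartheta)$.

But $\bar C(t+1,t+1)=H(x_t)^{-2}\ge H(x_*)^{-2}>1/(1-\vartheta)$, a contradiction. Hence $x_t>x_*$ infinitely often, and we may take $m_*=H(x_*)$. ∎

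## 5. DISCUSSION OF THE RESULTS

We finally consider networks laid out in space. Let $U\subset\mathbb R^n$ be nonempty, bounded, open and convex. On a discrete $n$-dimensional torus, let neuron $i$ receive input from the other sites of $i+\ell U$. We let $\ell\to\infty$, with the side of the torus growing faster than $\ell$.

Let $\psi$ be the characteristic function of the uniform law on $U$. Riemann sums and Plancherel's formula show that this architecture is homogeneous, with

$$
\Gamma_{kl}=|U|\int\psi^k\bar\psi^l\,\frac{dq}{(2\pi)^n},\qquad
B=|U|\int\Big|\frac{\psi(q)}{1-\psi(q)}\Big|^2\frac{dq}{(2\pi)^n}. \tag{26}
$$

For the second formula, sum $x^{k+l}\Gamma_{kl}$ and let $x\uparrow1$. The limit is justified by Fatou's lemma and the inequality $|1-x\psi|^2\ge x|1-\psi|^2$.

The integral can diverge only at $q=0$. There $|1-\psi(q)|^2$ is of order $\langle\bar u,q\rangle^2+|q|^4$, where the drift $\bar u$ is the barycenter of $U$. If $U$ lies in a half-space $\{x_1>0\}$, then $\bar u\ne0$ and all $\gamma_k$ vanish. Theorems 3 and 4 now give the following.

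**Corollary.** *On these lattices, $B=\infty$ if and only if $n\le3$, or $n=4$ and $\bar u=0$. In these cases, at every $\alpha>0$, no admissible rule ever amplifies a cue by more than a constant factor. If $U\subset\{x_1>0\}$, the zero-temperature Potts network amplifies arbitrarily weak cues to a fixed positive overlap at small loading if and only if $n\ge4$.*

So the recall from arbitrarily weak cues found in refs. 1 and 2 is a property of the wiring. On these lattices in two or three dimensions, it cannot be recovered by any common choice of gain function, temperature or memory for the neurons. The same holds for the fully connected network.

Long connections restore it. Suppose a fraction $\epsilon$ of the offsets is drawn uniformly from the whole torus. A first-moment count of coincidences shows that walks of two or more steps that use such an offset contribute $o(1)$ to (16), in probability. Hence

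$$
B=\epsilon+(1-\epsilon)|U|\int\Big|\frac{\psi(q)}{1-(1-\epsilon)\psi(q)}\Big|^2\frac{dq}{(2\pi)^n}.
$$

For $U=-U$ and $n\le3$, the threshold $d/B$ is then of order $\epsilon^{(4-n)/2}$. In a two-dimensional sheet, the number of patterns compatible with recall from weak cues is thus of the order of the number of long connections per neuron.

Theorem 3 concerns identical neurons and a cue spread uniformly over the network, and it places no restriction on recall from strong cues. We have not treated the critical case $\alpha B=d$, nor times that grow with $c$. It also remains open whether the unmodified rule (4) amplifies weak cues at small loading when $B$ is finite and feedback loops are present.
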